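# With Hidden Nodes, Bethe Linear Response Can Return Any Positive Definite Covariance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Loopy Belief Propagation, Linear Response, Bethe Free Energy, Universality

## Abstract

Welling and Teh estimate covariances by differentiating the beliefs of loopy belief propagation (BP) with respect to the evidence. Their estimates are symmetric, correctly marginalized and positive semi-definite. We show that, on a subset of the nodes, the only further constraint is nonsingularity in a minimal representation. By adding binary hidden nodes one can prescribe, exactly and independently, a positive true distribution, positive beliefs, a positive definite covariance estimate, and finitely many higher cumulant estimates. The model is pairwise, with arbitrarily weak edges and arbitrarily large girth, but with large degrees. Parallel BP converges on it from every initialization, for all evidence on the original nodes. The covariance estimate remains arbitrary even if BP is nearly exact on every node and edge for all such evidence.

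## 1 Introduction

Belief propagation returns approximate marginals for nodes and edges. To reach distant pairs, Welling and Teh [13] differentiate the node beliefs with respect to the log node potentials, extending a mean field method of Kappen and Rodríguez [4]. The resulting linear response (LR) matrix is the Hessian of a convex function. It is therefore symmetric and positive semi-definite, and it also sums to zero over the states of either node [13, theorems 1–3]. Welling and Teh regard semi-definiteness as the main advantage of LR over conditioning, in which one clamps a node and reruns BP. They also propose higher derivatives as estimates of higher cumulants.

True covariances satisfy many more constraints, so it is natural to try to lengthen this list. Some constraints are known to fail. The diagonal of the LR matrix can disagree with the beliefs, which has led to corrected algorithms [8, 9, 14]. Weaker inequalities might still hold, at least when BP converges globally or is accurate. There are also real restrictions on the output of BP: some marginals cannot be produced by any choice of potentials on a given graph [3, 7]. Recent structural work [11] concerns the set of fixed points. We know of no earlier description of the possible LR estimates.

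In this paper we give such a description for a set of "visible" nodes inside a larger model. Every positive definite matrix occurs, together with any positive beliefs, any higher cumulants up to a fixed order, and any positive true distribution. This remains so under all of the following requirements at once:

- Undamped parallel BP converges to a unique fixed point, from every initialization and for all evidence on the visible nodes.
- The eigenvalues that govern the LR propagation algorithm at the unperturbed fixed point are arbitrarily small.
- The model is pairwise, its edge potentials are arbitrarily close to 1, and its cycles are arbitrarily long.

The response of the beliefs to evidence can also be made to follow any continuous strictly convex free energy minimized at the prescribed beliefs. Consequently either of LR and conditioning can be accurate while the other fails.

The construction encodes a polynomial free energy in many weak loops. Splitting a factor into weak copies is a known device [10], as is representing a monomial by a hidden unit [16]. On their own these devices do not make BP converge. We choose the *lengths* of the loops so that the travel times of the messages turn undamped BP into a damped iteration. One more hidden node separates the true distribution from the beliefs.

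Section 2 fixes notation. Section 3 designs the free energy and section 4 turns it into a graph. We prove convergence in section 5 and the main result, theorem 5, in section 6. Section 7 shows that a further constraint does appear in binary pairwise models if convergence under all asynchronous updates is required. Section 8 discusses the limits of the result.

## 2 Beliefs and Linear Response

All models are pairwise and have positive potentials. A *sweep* of BP recomputes every normalized node-to-node message from the previous messages, without damping. A fixed point is *stable* if the Jacobian of a sweep has spectral radius below 1. The same Jacobian drives the "super-messages" with which [13] computes LR.

Consider nodes $i=1,\dots,n$ with states $\{0,\dots,D_i-1\}$. We use the minimal representation of [13, section 6]. Let $\phi(x)$ be the vector of indicators $\phi_a(x)=1[x_i=c]$, indexed by $a=(i,c)$ with $c\ne0$. Node marginals form a vector $m$ in a product of simplices $\Delta$. With $m_{i0}=1-\sum_{c\neq0}m_{ic}$, put

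$$S(m)=\sum_i\sum_{c\ge0}m_{ic}\log m_{ic},\qquad \Sigma(m)=\bigoplus_i\left(\operatorname{diag}(m_i)-m_im_i^T\right).\tag{1}$$

A double prime denotes a Hessian. We have $0\preceq\Sigma\preceq I$, and $S''=\Sigma^{-1}\succeq I$ in the interior of $\Delta$.

*Evidence* $\theta$ multiplies the model by $e^{\theta\cdot\phi(x)}$. Equivalently, it multiplies it by $\prod_ip_i(x_i)$, where $\theta=\nabla S(p)$. Boundary points $p\in\Delta$ describe hard evidence, including clamping. Let $M_p(\xi)$ be the mean of $\phi$ under the distribution proportional to $e^{\xi\cdot\phi(x)}\prod_ip_i(x_i)$. It is smooth in $(p,\xi)$, also for boundary $p$, and $\partial M_p/\partial\xi=\Sigma(M_p)$.

For positive potentials, every minimum of the Bethe free energy is interior and comes from a BP fixed point [15]. Suppose the fixed point is unique and stable for every $\theta$. It then gives the global minimum, and the visible beliefs $b(\theta)$ are the gradient of the convex function $-G^*(\theta)$ of [13]. The LR covariance and the higher LR cumulants are the symmetric tensors

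$$C=\frac{\partial b}{\partial\theta}(0),\qquad K_j=\frac{\partial^{j-1}b}{\partial\theta^{j-1}}(0)\quad(j\ge3).\tag{2}$$

The marginalization conditions determine the entries involving state 0. At a nondegenerate minimum, the LR matrix of the whole model is the inverse of a positive definite matrix [13, section 6.2]. Thus $C$ is positive definite.

A *target* consists of:

- a positive distribution $P$ on the visible nodes;
- a continuous strictly convex function $\Phi$ on $\Delta$ with an interior minimizer $b^0$;
- a positive definite matrix $C$ and symmetric tensors $K_3,\dots,K_k$, where $k\ge2$.

No relation between these three items is assumed. We write $m_\Phi(\theta)$ for the minimizer of $\Phi(m)-\theta\cdot m$. Any interior $b^0$ can occur, for instance with $\Phi(m)=|m-b^0|^2$.

## 3 Polynomial Free Energies

Call a polynomial $U$ *admissible* if $U''\succeq-(1-\alpha)S''$ in the interior of $\Delta$, for some $\alpha\in(0,1)$. Our graphs will have the following limiting behavior. BP minimizes $U+S-\theta\cdot m$ over $\Delta$, while the true distribution depends only on the values of $U$ at the vertices of $\Delta$.

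To control these separately we add one binary hidden node, the *switch*, with marginal $q$. The switch and the visible nodes form the *core*. The notation of section 2 applies to the core as well.

**Theorem 1** *For every target and every $\epsilon'>0$ there is an admissible polynomial on the core,*

$$U(m,q)=U_0(m)+(2q-1)^2E(m),\qquad E>0\text{ on }\Delta,\tag{3}$$

*with the following properties.*

1. *For $q\in\{0,1\}$, $U(\phi(x),q)=-\log P(x)+\text{const}$.*
2. *$|U_0+S-\Phi|\le\epsilon'$ on $\Delta$.*
3. *The derivatives of orders $1,\dots,k$ of $\max_m[\theta\cdot m-U_0(m)-S(m)]$ at $\theta=0$ are $b^0,C,K_3,\dots,K_k$.*

**Proof:** Take a polynomial in $\theta$ that vanishes at 0 and has the prescribed derivatives. Since $C\succ0$, it has a smooth local Legendre transform near $b^0$. Let $T(v)$ be the degree $k$ Taylor polynomial of this transform in $v=m-b^0$. Then $T(v)=\frac12v^TC^{-1}v+O(|v|^3)$. Property 3 holds if $U_0+S$ is convex and has Taylor polynomial $T$, up to a constant.

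We first approximate $\Phi$ uniformly by a smooth convex function $\Phi_1$ that is constant near $b^0$. To obtain one, take the maximum of finitely many affine minorants of $\Phi$ and a constant slightly above $\Phi(b^0)$, and mollify.

Next let $Q(v)=\sigma\sqrt{\sigma^2+v^TC^{-1}v}-\sigma^2$. Its Hessian is positive definite everywhere, $T-Q=O(|v|^3)$, and $Q$ is uniformly small on $\Delta$ for small $\sigma>0$. Fix such a $\sigma$. With a smooth compactly supported cutoff $\chi$ equal to 1 near 0, set

$$\Phi_2=\Phi_1+Q+\chi(v/\sigma')\,(T-Q).$$

The last term has $C^2$ norm $O(\sigma')$. For small $\sigma'$, the function $\Phi_2$ is close to $\Phi$, has the required Taylor polynomial, and satisfies $\Phi_2''\succ0$ on $\Delta$.

Now let $S_\beta(m)=\sum_i\sum_{c\ge0}(m_{ic}+\beta)\log(m_{ic}+\beta)$, with $\beta>0$. This function is smooth near $\Delta$, and $S_\beta''\preceq S''/(1+\beta)$. As $\beta\to0$ it tends to $S$ uniformly on $\Delta$, and with all derivatives at $b^0$. Approximate $\Phi_2-S_\beta$ in $C^k(\Delta)$ by a polynomial $V$. Obtain $U_0$ by subtracting from $V$ the degree $k$ Taylor polynomial of $V+S-\Phi_2$ at $b^0$.

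The subtracted polynomial tends to zero with $\beta$ and the approximation error. When these are small, $U_0+S_\beta$ is $C^2$-close to $\Phi_2$ and hence convex. Thus $U_0$ is admissible, and properties 2 and 3 hold.

Finally, take a polynomial $E_0$ with $E_0(\phi(x))=-\log P(x)-U_0(\phi(x))$, and put

$$E(m)=E_0(m)+\kappa_1\sum_am_a(m_a-1)+\kappa_2.$$

The middle term vanishes at the vertices, which gives property 1. Choose $\kappa_1$ so that $E''\succeq I$. Then choose $\kappa_2$ so that $E>0$ and $E''\succeq2\nabla E\nabla E^T/E$ on $\Delta$. By the Schur complement criterion, $(2q-1)^2E(m)$ is jointly convex. Hence $U$ is admissible. $\square$

The term $E$ contributes in full to every configuration. It has no effect on the minimizer of the free energy, where $q=1/2$.

## 4 From Polynomials to Graphs

In this section and the next, $m$ denotes the marginals of the whole core. Fix $t\in(0,1/2]$, an integer $\ell\ge2$, and polynomials $U_1,\dots,U_L$. Each $U_j$ will be represented by its own *layer* of hidden nodes.

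### 4.1 The Model

A *spider* in layer $j$ consists of a hub $z\in\{0,1\}$ and some legs. A leg $e$ has an index $a(e)$ and a sign $\sigma_e$. It is a path of $j\ell$ edges from the core node of $a(e)$ to the hub, through its own nodes $y_1,\dots,y_{j\ell-1}\in\{\pm1\}$. Its edge potentials are

$$1+t\phi_{a(e)}(x)y_1,\quad1+ty_1y_2,\quad\dots,\quad1+\sigma_et\,y_{j\ell-1}z.$$

Summing out the $y$'s leaves a constant times $1+\sigma_e\tau\phi_{a(e)}(x)z$, where $\tau=t^{j\ell}$. Several legs may start at the same core node.

A *type* of spider is specified by its layer, its legs and a weight $c>0$. We associate with it the polynomial

$$f(m)=c\prod_e\left(1+\sigma_e\tau m_{a(e)}\right).$$

We can choose finitely many types in layer $j$ whose polynomials sum to $-U_j$ plus a constant. Indeed, for a monomial $\beta m_{a_1}\cdots m_{a_h}$ and any $c_0>|\beta|$,

$$\sum_{\sigma\in\{\pm1\}^h}\frac{c_0-\beta\prod_l\sigma_l}{(2\tau)^h}\prod_l(1+\sigma_l\tau m_{a_l})=\frac{c_0}{\tau^h}-\beta\prod_lm_{a_l}.\tag{4}$$

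We include these types for all nonconstant monomials up to a fixed degree. Small changes of the coefficients of $U_j$ then change only the weights, and do so affinely.

The model contains $r$ copies of each type. Put $\eta=1/r$. A hub of weight $c$ has node potential $(\eta c)^z$, and all other node potentials are 1. Every edge potential is within $t$ of 1. Every cycle contains two whole legs, so the girth is at least $2\ell$.

The true marginal of the core is proportional to

$$\prod_{\text{types}}\bigl(1+\eta f(\phi(x))\bigr)^{1/\eta}.\tag{5}$$

This expression extends smoothly to $\eta=0$, where it is proportional to $\exp(-\sum_jU_j(\phi(x)))$.

### 4.2 The Messages

Write the message that enters the core along leg $e$ as $\exp(\eta u_e\phi_{a(e)})$. Let $\mathbf 1_a$ denote a coordinate vector. The core beliefs are

$$m=M_p(\xi),\qquad\xi=\eta\sum_eu_e\mathbf 1_{a(e)}.$$

A message takes $j\ell$ sweeps to reach a hub in layer $j$, and the reply takes $j\ell$ more. The sweeps therefore split into $2\ell$ residue classes, in each of which the $u_e$ obey the same recursion. Let $s$ count steps of $2\ell$ sweeps. For a leg $e$ in layer $j$, the BP updates give exactly

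$$u_{e,s}=\frac1\eta\log\left(1+\sigma_e\tau\frac{\eta\pi_e}{1+\eta\pi_e}\right),\qquad\pi_e=c\prod_{e'\ne e}(1+\sigma_{e'}\tau\mu_{e'}).\tag{6}$$

Here $e'$ runs over the other legs of the same spider, and $\mu_{e'}$ is coordinate $a(e')$ of the cavity mean $M_p(\xi_{s-j}-\eta u_{e',s-j}\mathbf 1_{a(e')})$.

Since $0\le\mu_{e'}\le1$, the right side of (6) is bounded independently of $r$, $p$ and the earlier messages. After $2L\ell$ sweeps, $u$ therefore lies in a fixed box, and every message is a smooth function of earlier values of $u$.

Equation (6) also extends smoothly to $\eta=0$, where $u_{e,s}=\sigma_e\tau\pi_e$. In that limit, summing $u_{e,s}\mathbf 1_{a(e)}$ over one spider gives $\nabla f(m_{s-j})$.

Let a dot denote a first order variation of a trajectory in the box, and let $|\dot u|$ be the maximum norm. Expanding (6) and its derivative in $\eta$ yields

$$\xi_s=-\sum_{j=1}^L\nabla U_j(m_{s-j})+O(\eta),\tag{7}$$

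$$\dot\xi_s=-\sum_{j=1}^L(U_j''\Sigma)(m_{s-j})\,\dot\xi_{s-j}+O(\eta)\sum_{j=1}^L|\dot u_{s-j}|,\tag{8}$$

$$|\dot u_s|\le O(1)\sum_{j=1}^L|\dot\xi_{s-j}|+O(\eta)\sum_{j=1}^L|\dot u_{s-j}|.\tag{9}$$

There are finitely many types, and all arguments range over compact sets. The constants are therefore independent of $r$, $p$ and the trajectory, and are uniform over bounded weights. We have not assumed that different copies carry equal messages.

## 5 Convergence of the Messages

Fix an admissible $U$ and put

$$\Gamma=\max_\Delta|\nabla U|,\qquad\gamma=\frac1{2+\max_\Delta\|U''\|},\qquad w_j=\gamma(1-\gamma)^{j-1}.$$

If $U_j\approx w_jU$, then (7) is close to an exponentially weighted average of past gradients, which is what damping computes. We first show that the damped iteration tolerates small errors. Its Jacobian is

$$J(m)=(1-\gamma)I-\gamma U''(m)\Sigma(m).$$

The matrix $U''\Sigma$ has the same eigenvalues as $\Sigma^{1/2}U''\Sigma^{1/2}$. By admissibility and continuity, the eigenvalues of $J(m)$ lie in $(0,1-\gamma\alpha]$ for every $m\in\Delta$.

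**Theorem 2** *There are $\delta>0$ and $A<\infty$ with the following property. Let $p\in\Delta$ and $|\zeta_0|\le\Gamma$, and suppose that for all $s\ge0$*

$$\zeta_{s+1}=(1-\gamma)\zeta_s-\gamma\nabla U(m_s),\qquad m_s=M_p(\xi_s),\qquad|\xi_s-\zeta_s|\le2\delta.\tag{10}$$

*Then $\sum_{s\ge0}\|J(m_{s-1})\cdots J(m_0)\|\le A$.*

**Proof:** First suppose that $\xi_s=\zeta_s$ and that $p$ is interior. Let $G=U+S-\theta\cdot m$, with minimizer $m^*$. Then (10) reads

$$\nabla S(m_{s+1})=\nabla S(m_s)-\gamma\nabla G(m_s).$$

This is mirror descent, and we use its standard analysis [5]. Let $D$ be the Bregman divergence of $S$. Since $\alpha S''\preceq G''\preceq S''/\gamma$,

$$\begin{aligned}D(m^*,m_{s+1})&=D(m^*,m_s)-D(m_{s+1},m_s)+\gamma\nabla G(m_s)\cdot(m^*-m_{s+1})\\&\le(1-\gamma\alpha)D(m^*,m_s)+\gamma\bigl(G(m^*)-G(m_{s+1})\bigr)\\&\le(1-\gamma\alpha)D(m^*,m_s).\end{aligned}$$

We have $m^*=M_p(-\nabla U(m^*))$ and $\Sigma\preceq I$, so $D(m^*,m_0)\le2\Gamma^2$. Also $D(m^*,m)\ge|m^*-m|^2/2$. It follows that

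$$|m_{s+1}-m_s|\le4\Gamma(1-\gamma\alpha)^{s/2}.$$

By continuity this holds for boundary $p$ too. Hence $J(m_s)$ converges to a matrix of spectral radius below 1, and the products $J(m_{s-1})\cdots J(m_0)$ tend to zero.

Each pair $(p,\zeta_0)$ therefore has a time at which the product has norm below $1/2$. This inequality survives small changes of $p$ and $\zeta_0$, and small errors $\xi_s-\zeta_s$. By compactness there are $\delta>0$ and $s_0$ such that every sequence (10) has such a time no later than $s_0$. Since $|\zeta_s|\le\Gamma$ throughout, the argument can be restarted at that time. The products thus decay geometrically, with uniform constants. $\square$

Put $\delta_0=\min\{\delta,1/(2+2A)\}$. For a polynomial $V$, let $\|V\|_*$ be the larger of $\max_\Delta|\nabla V|$ and $\max_\Delta\|V''\|$. Set $U_j=0$ for $j>L$.

**Theorem 3** *Suppose that*

$$\sum_{j\ge1}\|U_j-w_jU\|_*\le\delta_0.\tag{11}$$

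*For all sufficiently large $r$, BP has a unique fixed point for each $p\in\Delta$. It is stable, depends continuously on $p$, and attracts all positive initial messages. The required $r$ is uniform over bounded weights of a fixed list of types.*

**Proof:** Recursion (6) defines a map $\Psi$ from $(u_0,\dots,u_{L-1})$ to $(u_1,\dots,u_L)$ on a convex box. Along a trajectory define

$$\zeta_s=-\sum_{j=1}^sw_j\nabla U(m_{s-j}).$$

By (7) and (11), condition (10) holds from time $L$ on, once $r$ is large. The variation of $\zeta$ satisfies

$$\dot\zeta_{s+1}=J(m_s)\dot\zeta_s-\gamma(U''\Sigma)(m_s)(\dot\xi_s-\dot\zeta_s),\qquad\|\gamma U''\Sigma\|\le1.\tag{12}$$

Start with a variation of norm 1. Let $X,Y,Z,W$ be the sums of $|\dot\xi_s|$, $|\dot\xi_s-\dot\zeta_s|$, $|\dot\zeta_s|$ and $|\dot u_s|$, respectively, up to any finite time. Equation (12) and theorem 2 give the first inequality below. Equations (8) and (11) give the second, and (9) gives the third:

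$$\begin{aligned}Z&\le O(1)+AY,\\Y&\le O(1)+\delta_0X+O(\eta)W,\\W&\le O(1)+O(1)X+O(\eta)W.\end{aligned}$$

Since $X\le Y+Z$ and $(1+A)\delta_0\le1/2$, we obtain $X\le O(1)+O(\eta)W$. For small $\eta$ this bounds $W$ by a constant.

Thus $\sum_{s\ge0}|D\Psi^s\,v|\le A'|v|$ at every point of the box, for a constant $A'$. Applying this bound from each intermediate time $s'<s$ gives $|D\Psi^sv|\le A'|D\Psi^{s'}v|$. Summing over $s'$ gives $s\|D\Psi^s\|\le A'^2$.

Some fixed power of $\Psi$ is therefore a contraction, uniformly in $p$. Its unique fixed point is a constant sequence and is continuous in $p$. All $2\ell$ residue classes of sweeps converge to it, and their variations decay. The same follows for the remaining messages. $\square$

Condition (11) leaves some freedom, which we use to move the eigenvalues at one fixed point toward zero.

**Theorem 4** *Let $m^0$ be an interior point of $\Delta$ and let $\Lambda>1$. There are polynomials $U_1,\dots,U_L$ with sum $U$ that satisfy (11) with $\delta_0/2$ in place of $\delta_0$, and for which*

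$$I+\sum_j\omega^j(U_j''\Sigma)(m^0)\tag{13}$$

*is invertible for all complex $\omega$ with $|\omega|\le\Lambda$.*

**Proof:** For an eigenvalue $\lambda$ of $(U''\Sigma)(m^0)$, the function

$$1+\lambda\sum_{j\ge1}w_j\omega^j=\frac{1-(1-\gamma-\gamma\lambda)\omega}{1-(1-\gamma)\omega}$$

has no zero in the closed unit disk. Truncate the sequence $w_j$ far out, adding its tail to the last term, and call the result $w_j'$. The polynomials $h_\lambda(\omega)=1+\lambda\sum_jw_j'\omega^j$ still have no zero in that disk.

The function $\log h_\lambda$ is analytic on a slightly larger disk and has real coefficients. Approximate it there by a real polynomial $F$ with the same values at 0 and 1. A Taylor polynomial plus a small multiple of $\omega$ will do. The entire function $e^F$ has no zeros. Approximating it in the same way on $|\omega|\le\Lambda$ gives a real polynomial $\tilde h_\lambda$ with no zeros in that disk.

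Write $\tilde h_\lambda-h_\lambda=\sum_{j\ge1}\beta_{j\lambda}\omega^j$. Then $\sum_j\beta_{j\lambda}=0$. By Cauchy's estimates, $\sum_j|\beta_{j\lambda}|$ can be made arbitrarily small.

At $m^0$, write $\Sigma^{1/2}U''\Sigma^{1/2}=\sum_\lambda\lambda\Pi_\lambda$ with orthogonal projections $\Pi_\lambda$ summing to $I$. Define

$$U_j(m)=w_j'U(m)+\tfrac12\sum_\lambda\beta_{j\lambda}\left|\Pi_\lambda\Sigma(m^0)^{-1/2}(m-m^0)\right|^2.$$

These polynomials sum to $U$ and make the left side of (11) as small as we wish. The eigenvalues of (13) are the numbers $\tilde h_\lambda(\omega)$. $\square$

## 6 The Range of Linear Response

We now assemble the construction and remove its errors by a small adjustment of the weights.

**Theorem 5** *For every target and every $\epsilon\in(0,1/2)$ there is a pairwise model with positive potentials, on the visible nodes and finitely many binary hidden nodes, with the following properties.*

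1. *The true marginal of the visible nodes is exactly $P$.*
2. *For all evidence on the visible nodes, parallel BP converges from all positive initial messages to a unique, stable fixed point.*
3. *At $\theta=0$, the visible beliefs, LR covariance and higher LR cumulants are exactly $b^0,C,K_3,\dots,K_k$.*
4. *$|b(\theta)-m_\Phi(\theta)|\le\epsilon$ for all $\theta$.*
5. *At the fixed point for $\theta=0$, every eigenvalue of the Jacobian of a sweep has modulus at most $\epsilon$.*
6. *Every edge potential takes values in $[1-\epsilon,1+\epsilon]$, and the girth is at least $1/\epsilon$.*

**Proof:** By strict convexity and compactness,

$$\kappa=\min_{|m-m'|\ge\epsilon}\left[\frac{\Phi(m)+\Phi(m')}2-\Phi\left(\frac{m+m'}2\right)\right]>0.$$

Take $U$ from theorem 1 with $\epsilon'=\kappa/2$. Set $t=\epsilon$ and $\ell=\lceil1/\epsilon\rceil$, which gives property 6. Take the layers from theorem 4, with $m^0=(b^0,1/2)$ and $\Lambda=\epsilon^{-2\ell}$.

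We add to $U_1$ a correction

$$R(m)+(2q-1)^2E_1(m).\tag{14}$$

Here $R$ is a polynomial of degree at most $k$ in the visible marginals, and $E_1$ is affine in the marginal of each visible node. Both have constant term zero. Let $\rho$ be the vector of their coefficients. For small $\rho$ and large $r$, theorem 3 gives property 2.

*Exactness.* Consider the fixed point equations (6) with equal messages in all copies of a type. This is a finite system, smooth in $(\theta,\rho,\eta)$. At $(0,0,0)$ it has a solution with core beliefs $m^0$. For $\eta=0$ the right side of (6) depends on $u$ only through $\xi$. The Jacobian determinant of the system is therefore $\det(I+(U''\Sigma)(m^0))>0$. So the solution extends smoothly to nearby parameters. For $\eta=1/r$ it is the unique BP fixed point.

Let $\mathcal F(\rho,\eta)$ list the visible beliefs at $\theta=0$, the tensors (2) up to order $k$, and the logarithms of the true visible probabilities relative to $x=0$, computed from (5). We symmetrize the tensors, which has no effect when $\eta=0$ or $\eta=1/r$. The map $\mathcal F$ is smooth, and by theorem 1, $\mathcal F(0,0)$ is the desired list.

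We claim that $\partial\mathcal F/\partial\rho$ is invertible at $(0,0)$. When $\eta=0$ we have $q=1/2$, and the visible beliefs are the gradient of

$$\max_m\,[\theta\cdot m-U_0(m)-R(m)-S(m)].$$

They do not depend on $E_1$. To first order in $R$, this maximum changes by $-R(m(\theta))$, where $m(\theta)$ is the maximizer for $R=0$. The map $m(\theta)$ has the invertible derivative $C$ at 0. Hence the derivatives of orders $1,\dots,k$ of $R(m(\theta))$ depend bijectively on $R$.

For fixed $R$, the log probability ratios change by $-E_1(\phi(x))$, and these values depend bijectively on $E_1$. The derivative is thus block triangular with invertible diagonal blocks, as claimed.

The implicit function theorem gives $\rho(\eta)\to0$ with $\mathcal F(\rho(\eta),\eta)=\mathcal F(0,0)$. We use $\rho(1/r)$, which proves properties 1 and 3.

*Response to evidence.* By (7), at the fixed point the gradient of $U+S-\theta\cdot m$ is $o(1)$ as $r\to\infty$, uniformly in $\theta$. This function is convex on a bounded set, so the core beliefs minimize it up to $o(1)$. By (3), $q\to1/2$ uniformly in $\theta$. Moreover, $b(\theta)$ minimizes $\Phi(m)-\theta\cdot m$ up to $\kappa+o(1)$. By the definition of $\kappa$, any point at distance at least $\epsilon$ from $m_\Phi(\theta)$ exceeds the minimum by at least $2\kappa$. This proves property 4.

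*Eigenvalues.* Suppose the Jacobian at $\theta=0$ has an eigenvalue $\nu$ with $|\nu|>\epsilon$. The part $\dot u$ of its eigenvector is nonzero, because all messages are eventually functions of earlier values of $u$. Put $\omega=\nu^{-2\ell}$, so that $|\omega|\le\Lambda$. For large $r$, (9) gives $|\dot u|=O(|\dot\xi|)$, so $\dot\xi\neq0$.

The core beliefs tend to $m^0$ and $\rho\to0$. Hence (8) says that the matrix (13) maps $\dot\xi$ to a vector of norm $o(1)|\dot\xi|$. This is impossible for large $r$, because the inverse of (13) is bounded on $|\omega|\le\Lambda$. Property 5 follows. $\square$

Because $\Phi$ and $C$ are chosen independently, we can separate LR from conditioning. The latter estimates a joint marginal by $b(x_i\mid x_j)\,b(x_j)$, where the first factor comes from BP with $x_j$ clamped.

**Theorem 6** *Let $P$ be positive and $\epsilon\in(0,1/2)$. Each of the following occurs in a model with properties 1, 2, 5 and 6 of theorem 5.*

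*(a) The visible LR covariance is any prescribed positive definite matrix. Yet for all evidence on the visible nodes, including clamping, every node and edge belief in the model is within $\epsilon$ of the true marginal in total variation.*

*(b) The visible beliefs and the visible LR cumulants up to any prescribed order are exactly those of $P$. Yet clamping a visible node changes the beliefs of the other visible nodes by at most $\epsilon$.*

**Proof:** For (a), let $\Phi(m)$ be the minimum of $\mathrm{KL}(Q\|P)$ over distributions $Q$ with node marginals $m$. This function is strictly convex and lower semicontinuous. It is continuous because a finite convex function on a polytope is upper semicontinuous [2]. The vector $m_\Phi(\theta)$ consists of the true marginals under evidence $\theta$.

Apply theorem 5 with a sufficiently small tolerance. The visible beliefs are then as accurate as we wish. The belief of the switch tends to $1/2$ uniformly. So does its true marginal, since by (3) and (5) its conditional probability given any visible configuration tends to $1/2$.

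Given the core, a hub equals 1 with probability $O(\eta)$. Given also that the hub equals 0, each of its legs is a Markov chain started at a core node. In BP, the hub belief is $O(\eta)$, and the messages toward the core are within $O(\eta)$ of uniform. Up to $O(\eta)$, the beliefs on a leg are therefore the marginals of the same chain started from the core belief. Their error is at most the core error plus $O(\eta)$. The bounds extend to clamping by continuity in $p$.

For (b), let $b^0,C,K_3,\dots,K_k$ be the cumulants of $\phi$ under $P$, and take $\Phi(m)=\sum_i\mathrm{KL}(m_i\|b_i^0)$. Evidence at one node does not change the other components of $m_\Phi$. Property 4 and continuity in $p$ finish the proof. $\square$

For example, take two independent fair bits in (a), and prescribe $C_{11}=C_{22}=2$ and $C_{12}=1$. BP and conditioning are nearly exact, while LR assigns probability $-3/4$ to the configuration $(1,0)$.

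## 7 Asynchronous Updates

Theorem 5 concerns parallel updates, and some restriction on the schedule is necessary. In an *asynchronous schedule*, every message is updated infinitely often, using inputs that may be out of date by a bounded number of steps. For a symmetric matrix $H$ with positive diagonal, let $\langle H\rangle$ have the same diagonal and off-diagonal entries $-|H_{ij}|$. The condition $\langle H\rangle\succ0$ is known in Gaussian models as walk-summability [6].

**Theorem 7** *Consider a BP fixed point of a binary pairwise model. Suppose the super-messages converge from every initial value under every asynchronous schedule. Then the LR covariance $C$ of any subset of the nodes satisfies $\langle C^{-1}\rangle\succ0$.*

**Proof:** We combine two known results. First, an affine iteration with matrix $B$ converges to a unique limit for all initial values and all such schedules only if the entrywise absolute value $|B|$ has spectral radius below 1 [1].

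Second, let $\varrho_{ij}$ be the correlation coefficient of the belief on edge $ij$. The BP Jacobian is diagonally similar to the non-backtracking matrix $B(\varrho)$ with these edge weights, and

$$\det(I-B(\varrho))=\det H(\varrho)\prod_{ij}(1-\varrho_{ij}^2),$$

$$H_{ii}=1+\sum_j\frac{\varrho_{ij}^2}{1-\varrho_{ij}^2},\qquad H_{ij}=\frac{-\varrho_{ij}}{1-\varrho_{ij}^2}.\tag{15}$$

The determinant identity holds for all weights in $(-1,1)$ [12]. Up to positive diagonal scaling, the LR matrix is $H(\varrho)^{-1}$ [13, section 6.2].

It follows that $H(s|\varrho|)$ is nonsingular for $0\le s\le1$. Since $H(0)=I$, the matrix $H^+=H(|\varrho|)=\langle H(\varrho)\rangle$ is positive definite.

Let $N$ and $N^+$ be the Schur complements of $H(\varrho)$ and $H^+$ on the chosen subset. By the Neumann series, the inverse of the eliminated block of $H(\varrho)$ is bounded in absolute value, entry by entry, by that of $H^+$. Hence $\langle N\rangle\ge N^+$ entrywise. Taking absolute values entrywise, for $v\ne0$ we get

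$$v^T\langle N\rangle v\ge|v|^TN^+|v|>0.$$

Finally, $N$ equals $C^{-1}$ up to positive diagonal scaling. $\square$

On three binary nodes, let $C^{-1}$ have diagonal entries 3 and off-diagonal entries 2. This matrix is positive definite, but $\langle C^{-1}\rangle$ has eigenvalue $-1$. Theorem 5 realizes $C$, while no binary pairwise model that realizes it converges under all asynchronous schedules. In particular, the scheduling claim in [13, theorem 6] cannot be extended to schedules with delays.

## 8 Discussion

The properties proved in [13] come from the convexity of the approximate cumulant generating function and the normalization of the beliefs. Theorem 5 shows that, apart from nonsingularity, they are the only constraints on the estimates for a subset of the nodes. Global convergence of parallel BP, small eigenvalues, weak edges and large girth add none. By theorem 6, uniform accuracy of BP to any fixed tolerance adds no constraint on the covariance estimate either.

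The mean field estimate is more constrained. The matrix inverted in [13, section 6.1] has diagonal blocks $\Sigma(b_i)^{-1}$. At a nondegenerate minimum, its inverse therefore satisfies $C_{ii}\succeq\Sigma(b_i)$. No such inequality holds in the Bethe approximation.

Our models are large, and we have not bounded their size. Their hubs are strongly biased and their core nodes have high degree. Some growth of the degree is unavoidable with weak edges: in the binary case, (15) gives $H=I+O(\epsilon d)$ when all degrees are at most $d$. The eigenvalue bound describes the asymptotic rate of convergence, which may follow a long transient.

Finally, convergence and uniqueness are proved for evidence on the core, and not for evidence inside the spiders. It remains open which estimates are possible if the fixed point must be unique for all evidence on every node.

## References

[1] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

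[2] D. Gale, V. Klee, and R.T. Rockafellar. Convex functions on convex polytopes. *Proceedings of the American Mathematical Society*, 19:867–873, 1968.

[3] U. Heinemann and A. Globerson. What cannot be learned with Bethe approximations. In *Uncertainty in Artificial Intelligence*, 2011.

[4] H.J. Kappen and F.B. Rodríguez. Efficient learning in Boltzmann machines using linear response theory. *Neural Computation*, 10:1137–1156, 1998.

[5] H. Lu, R.M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28:333–354, 2018.

[6] D.M. Malioutov, J.K. Johnson, and A.S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064, 2006.

[7] X. Pitkow, Y. Ahmadian, and K.D. Miller. Learning unbelievable marginal probabilities. arXiv:1106.0483, 2011.

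[8] J. Raymond and F. Ricci-Tersenghi. Improving variational methods via pairwise linear response identities. arXiv:1611.00683, 2016.

[9] F. Ricci-Tersenghi. The Bethe approximation for solving the inverse Ising problem: a comparison with other inference methods. *Journal of Statistical Mechanics*, P08015, 2012.

[10] N. Ruozzi and S. Tatikonda. Message-passing algorithms: reparameterizations and splittings. arXiv:1002.3239, 2010.

[11] Y. Watanabe. Binary belief propagation fixed points: finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

[12] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In *Advances in Neural Information Processing Systems*, volume 22, 2009.

[13] M. Welling and Y.W. Teh. Linear response algorithms for approximate inference in graphical models. *Neural Computation*, 16:197–221, 2004.

[14] M. Yasuda and K. Tanaka. Susceptibility propagation by using diagonal consistency. *Physical Review E*, 87:012134, 2013.

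[15] J.S. Yedidia, W.T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51:2282–2312, 2005.

[16] L. Younes. Synchronous Boltzmann machines can be universal approximators. *Applied Mathematics Letters*, 9(3):109–113, 1996.
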